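\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,geometry}
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof}\quad}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}
\title{Stochastic Singular Linear Systems under Smooth and Markovian Controls: How Far the Solvability Conditions Can Be Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad
We consider the system $E\,dx=(Ax+Bu)dt+(Cx+Du)dW$ with constant coefficients, a singular $n\times n$ matrix $E$, a scalar Brownian motion, and an initial value that may be chosen to fit the control. The known criteria demand a solution for every square-integrable control. We determine what is gained when only smooth It\^o controls are required. Solvability is then decided by a finite test, and the number of It\^o derivatives needed is at most $\min\{q,n-q,\lfloor (n-1)/2\rfloor\}$, where $q$ is the rank of the pencil $A-\lambda E$. This bound is attained for all $n$ and $q$, and it shows that regular pencils gain nothing. We then ask whether Markovian controls suffice to test solvability. For every $k\ge1$ we construct a system which is uniquely solvable for all smooth controls generated by diffusions of dimension $k$, but not for one generated in dimension $k+1$. Conversely, diffusions of dimension $\lceil\log_2n\rceil^3$ always suffice. The worst-case test dimension thus lies between $(1-o(1))\sqrt{\log_2n}$ and $\lceil\log_2n\rceil^3$. The exact order is left open.

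\vspace{2mm}\noindent\textbf{Keywords.}\quad
Singular system, well-posedness, It\^o derivative, Markovian control, Hankel rank, identities of vector fields.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 60H10, 34A09, 93E03, 16R10

\section{Introduction}
Singular systems, which couple differential and algebraic equations, go back to Rosenbrock \cite{Ros}. For the deterministic system
$$E\dot x(t)=Ax(t)+Bu(t),$$
regularity of the pencil $A-\lambda E$ is equivalent to unique solvability for all sufficiently differentiable controls and suitable initial values \cite{Dai,Duan}. The solution can involve up to $n-1$ derivatives of $u$. Any obstruction to solvability is a linear differential equation for $u$ with constant coefficients, so it is detected by an exponential control.

An It\^o process has two derivatives, its drift and its diffusion coefficient. The two operations do not commute, and a singular system can see this.

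\begin{example}\label{ex:six}
Consider the following equations in six unknowns, made square by two zero rows:
\begin{equation*}
\left\{\begin{aligned}
0&=(x_1-u)dt, & dx_1&=x_2dt+x_3dW,\\
dx_2&=x_4dt+x_5dW,\qquad & dx_3&=x_5dt+x_6dW.
\end{aligned}\right.
\end{equation*}
If $u=\phi(t,W(t))$ for a polynomial $\phi$, both equations containing $x_5$ give $x_5=\phi_{tw}+\frac12\phi_{www}$, and there is exactly one solution. If $u=\int_0^tW(s)ds$, they give $x_5=1$ and $x_5=0$, and there is none.
\end{example}

In the stochastic setting, Alabert and Ferrante \cite{AF} treated additive noise, and Zhang and Xing \cite{ZX} gave sufficient conditions for well-posedness. Li, Nie and Wu \cite{LNW} studied the controlled system
\begin{equation}\label{SDE}
E\,dx(t)=[Ax(t)+Bu(t)]dt+[Cx(t)+Du(t)]dW(t).
\end{equation}
They gave necessary and sufficient conditions when $C=0$, when $C=A$, and for a class of regular pencils. Their necessity arguments insert Brownian motion as a test control. Their conditions are stronger than regularity, which they attribute \cite[Remark 3.3]{LNW} to admitting all square-integrable controls rather than It\^o processes only. Recently, Li, Wang and Wu \cite{LWW} settled well-posedness for all square-integrable controls with arbitrary coefficients, and represented the feasible controls as outputs of an ordinary SDE.

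Two questions remain. How much weaker do the conditions become for differentiable controls, as in the deterministic theory? And how far can Brownian motion, or other Markovian signals, serve as test controls? We know of no earlier treatment of either for general systems \eqref{SDE}. Our results are as follows. Throughout, the initial value may depend on the control.

\begin{itemize}
\item We characterize solvability for smooth It\^o controls and find the exact worst-case number of derivatives needed (Theorems \ref{th:comp} and \ref{th:order}). It is $\min\{q,n-q,\lfloor(n-1)/2\rfloor\}$, where $q$ is the rank of the pencil. In the three cases of \cite{LNW}, differentiability gains nothing. It helps only for nonregular pencils, which in the deterministic theory are never well-posed.
\item Polynomials in $(t,W(t))$ are adequate test controls if the pencil is regular or $n\le5$ (Proposition \ref{pr:brown}), so Example \ref{ex:six} has the least possible order. In general no fixed Markov dimension is adequate. For each $k$, there is a single-input system of order at most $2^{(1+o(1))k^2}$ that is well-posed for the smooth controls generated by diffusions of dimension $k$, and not solvable for those of dimension $k+1$ (Theorem \ref{th:lower}).
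\item Such examples must be very large. If a system of order $n$ has no solution for some smooth control, then it has none for some polynomial function of a diffusion of dimension $\lceil\log_2n\rceil^3$ (Theorem \ref{th:main}). This is the main difficulty, since the obstruction may involve $n-1$ noncommuting derivatives and the obvious test has dimension $n-1$. The key is that a nonzero homogeneous noncommutative polynomial of Hankel rank at most $n$ cannot vanish on all vector fields in dimension $\lceil\log_2n\rceil^3$ (Theorem \ref{th:fields}).
\end{itemize}

Several ingredients are known. Our recursion refines the Wong sequence of \cite{LWW} by recording derivatives of the control, in the manner of Silverman's structure algorithm \cite{Sil}. The commutator in Example \ref{ex:six} is Dupire's measure of path dependence \cite{Dup}. Hankel rank, and realization by vector fields, go back to Fliess \cite{F74,F83}. The identity in Lemma \ref{le:standard} is a known relative of the Amitsur--Levitzki identity; see Dzhumadil'daev \cite{Dzh} for sharper forms. The proof of Theorem \ref{th:fields} combines Nisan's rank method \cite{Nis}, a halving recursion in the spirit of Forbes and Shpilka \cite{FS}, and Lazard elimination \cite{Reu}.

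The closest results to Theorem \ref{th:fields} that we know concern matrices. Bogdanov and Wee \cite{BW} test polynomials on matrices of size linear in the degree. Arvind et al.\ \cite{AJMR} use size logarithmic in the number of monomials, a number that can be exponential in the Hankel rank. Our vector fields are nonlinear, and we make no claim about matrices.

Section 2 fixes the notation. Section 3 treats smooth controls. Sections 4 and 5 prove the lower and upper bounds for Markovian tests. Section 6 gives two examples, and Section 7 concludes.

\section{Notations and preliminaries}
Fix $T>0$ and a scalar Brownian motion $W$ with its augmented natural filtration. Let $\mathcal I^0$ be the space of adapted processes with $\mathbb E\int_0^T|u|^2dt<\infty$, identified when equal a.e. Let $\mathcal I^{j+1}$ consist of the processes
$$u(t)=u(0)+\int_0^t a(s)ds+\int_0^t c(s)dW(s),\qquad a,c\in\mathcal I^j .$$
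The decomposition is unique, and we write $\partial_0u=a$ and $\partial_1u=c$. Members of $\mathcal I^\infty=\bigcap_j\mathcal I^j$ are called \emph{smooth}. The same symbols are used for vector processes.

In \eqref{SDE}, $E,A,C\in\R^{n\times n}$, $B,D\in\R^{n\times r}$ and $\rank E<n$. We call $n$ the order, and put $q=\max_{\lambda\in\R}\rank(A-\lambda E)$. The pencil is regular if $q=n$.

\begin{definition}
A solution for the control $u\in\mathcal I^0$ is a process $x\in\mathcal I^0$ with
$$Ex\in\mathcal I^1,\qquad \partial_0Ex=Ax+Bu,\qquad \partial_1Ex=Cx+Du.$$
The system is \emph{solvable on} a class $\mathcal U$ if every $u\in\mathcal U$ has a solution. It is \emph{well-posed on} $\mathcal U$ if, in addition, $u$ and $Ex(0)$ determine the solution.
\end{definition}
By linearity, the uniqueness requirement does not depend on $\mathcal U$. It is characterized in \cite[Proposition 3.5]{LWW}. We therefore concentrate on solvability. All our examples also have uniqueness.

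\begin{definition}
The class $\mathcal M_k$ consists of all $u\in\mathcal I^\infty$ of the form $u=\phi(Z)$, where $Z$ is an $\R^k$-valued solution on $[0,T]$ of
\begin{equation}\label{diff}
dZ=b(Z)dt+\sigma(Z)dW
\end{equation}
and $b,\sigma,\phi$ are $C^\infty$. The \emph{test dimension} $\kappa(n)$ is the least $k$ such that every system of order $n$ that is solvable on $\mathcal M_k$ is solvable on $\mathcal I^\infty$.
\end{definition}
Time-dependent coefficients are covered by using $t$ as one coordinate. We regard vector fields as first-order operators. It\^o's formula gives
\begin{equation}\label{ito}
\partial_i[\phi(Z)]=(\mathcal L_i\phi)(Z),\qquad \mathcal L_1=X_1,\quad \mathcal L_0=X_0+\tfrac12X_1^2,
\end{equation}
where $X_1=\sigma\cdot\nabla$ and $X_0$ is the Stratonovich drift of \eqref{diff}.

Let $\mathcal R=\R\langle\partial_0,\partial_1\rangle$ be the algebra of polynomials in two noncommuting letters. It acts on $\mathcal I^\infty$. Put $I_0v=\int_0^\cdot v\,ds$ and $I_1v=\int_0^\cdot v\,dW$. For a word $w=\partial_{i_1}\cdots\partial_{i_j}$ put $I_w=I_{i_j}\cdots I_{i_1}$. Then $wI_wv=v$, and every other word of length $j$ annihilates $I_wv$. For $f=\sum_wf_ww$ it follows that
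\begin{equation}\label{faithful}
(fI_w1)(0)=f_w .
\end{equation}

Now let $f=\sum_wf_ww$ be a polynomial over any finite alphabet $\mathcal A$. Its left quotient by a word $v$ is $v^{-1}f=\sum_wf_{vw}w$. The quotient is \emph{proper} if $v$ is nonempty. Right quotients are defined symmetrically. The \emph{Hankel rank} $\rho(f)$ is the rank of the matrix $(f_{vw})_{v,w}$, that is, the dimension of the span of all left quotients.

The rank of a function of two groups of variables is the largest rank of a finite matrix of its values. It does not increase under substitutions within each group, or under pointwise limits. A homogeneous $f\ne0$ of degree $\delta$ is a $\delta$-linear form on $\R^{\mathcal A}$. Its $i$th \emph{cut rank} is its rank as a function of the first $i$ and the last $\delta-i$ arguments. The sum of these over $0\le i\le\delta$ is $\rho(f)$, so $\delta<\rho(f)$.

\begin{lemma}\label{le:rank}
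None of the following operations increases the Hankel rank:
\begin{itemize}
\item[(i)] taking a right quotient;
\item[(ii)] substituting linear combinations of new letters for the letters of a homogeneous polynomial;
\item[(iii)] keeping only the terms of lowest degree in a given set of letters.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) we pass to a submatrix. In (ii) we make a linear substitution in each argument of a multilinear form. For (iii), multiply the given letters by $\varepsilon\neq0$. This only rescales rows and columns. Then divide by the lowest power of $\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\section{The solvability of singular linear SDE under smooth controls}
\subsection{The compatibility conditions}
Let a pair $(\xi,p)\in\R^{1\times n}\times\mathcal R^{1\times r}$ stand for the relation $\xi x=pu$. When $\xi=\eta E$, the relation can be differentiated in two ways. This leads to the linear spaces $\mathcal G_0=\{0\}$ and
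\begin{equation}\label{rec}
\mathcal G_{j+1}=\big\{(\eta_0A+\eta_1C,\ \partial_0p_0+\partial_1p_1-\eta_0B-\eta_1D):\ (\eta_0E,p_0),(\eta_1E,p_1)\in\mathcal G_j\big\}.
\end{equation}
By induction they increase with $j$. Define
\begin{gather*}
\mathcal Z_j=\{\xi:(\xi,p)\in\mathcal G_j\text{ for some }p\},\qquad
\mathcal Y_j=\{p:(\eta E,p)\in\mathcal G_j\text{ for some }\eta\},\\
\mathcal K_j=\{p:(0,p)\in\mathcal G_j\}.
\end{gather*}
Write $\mathcal G,\mathcal Z,\mathcal Y,\mathcal K$ for the unions over $j$. By \eqref{rec}, each $\mathcal Y_j$ is closed under left quotients, taken entrywise.

Let $\mathcal V\subset\R^n$ be the annihilator of $\mathcal Z$; this is the consistency space of \cite{LWW}. Then $\mathcal H=\{\eta:\eta E\in\mathcal Z\}$ is the annihilator of $E\mathcal V$. Since $\mathcal HA+\mathcal HC\subset\mathcal Z$, we have
\begin{equation}\label{inv}
A\mathcal V+C\mathcal V\subset E\mathcal V,\qquad n-\dim\mathcal H=\dim E\mathcal V\le n-\dim\mathcal Z .
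\end{equation}

\begin{lemma}\label{le:nec}
Let $x$ be a solution for $u\in\mathcal I^\ell$. If $(\xi,p)\in\mathcal G$ and $\deg p\le\ell$, then $\xi x=pu$.
\end{lemma}
\begin{proof}
Use induction on $j$, and write $(\xi,p)\in\mathcal G_{j+1}$ as in \eqref{rec}. Each $p_i$ is a proper left quotient of $p$, so it is zero or has degree below $\ell$. Hence $\eta_iEx=p_iu$. Apply $\partial_i$ and add the two identities.
\end{proof}

\begin{theorem}\label{th:comp}
\begin{itemize}
\item[(i)] A control $u\in\mathcal I^\infty$ has a solution if and only if $pu=0$ for all $p\in\mathcal K$.
\item[(ii)] The system is solvable on $\mathcal I^\infty$ if and only if $\mathcal K=\{0\}$, and this is equivalent to $\mathcal K_{n+1}=\{0\}$.
\item[(iii)] If $\mathcal K\ne\{0\}$, some $p\in\mathcal K$ has an entry $f\ne0$ with $\rho(f)\le\rank E+1\le n$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Necessity is Lemma \ref{le:nec}. For sufficiency, take a basis of $\R^{1\times n}$ containing bases of $\mathcal Z$ and of the row space of $E$. Define $\Pi\in\mathcal R^{n\times r}$ on this basis: choose $\xi\Pi$ with $(\xi,\xi\Pi)\in\mathcal G$ if $\xi\in\mathcal Z$, and put $\xi\Pi=0$ otherwise. Then $(\xi,\xi\Pi)\in\mathcal G$ for all $\xi\in\mathcal Z$, and the rows of $E\Pi$ lie in $\mathcal Y$. Set
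$$R_0=A\Pi+B-\partial_0E\Pi,\qquad R_1=C\Pi+D-\partial_1E\Pi .$$
For $\eta\in\mathcal H$, both $(\eta A,\eta A\Pi)$ and $(\eta A,\partial_0\eta E\Pi-\eta B)$ belong to $\mathcal G$. Thus $\eta R_0\in\mathcal K$, and likewise $\eta R_1\in\mathcal K$. So $R_0u$ and $R_1u$ take values in $E\mathcal V$.

Let $\Gamma:E\mathcal V\to\mathcal V$ be a linear right inverse of $E$. By \eqref{inv},
\begin{equation}\label{normal}
dv=(A\Gamma v+R_0u)dt+(C\Gamma v+R_1u)dW
\end{equation}
is an ordinary linear SDE in $E\mathcal V$. For any of its solutions, $x=\Pi u+\Gamma v$ satisfies $Ex=E\Pi u+v$ and solves \eqref{SDE}.

(ii) The first equivalence follows from (i) and \eqref{faithful}. The space $\mathcal Z_{j+1}$ depends only on $\mathcal Z_j$, so $\mathcal Z_{n+1}=\mathcal Z_n$. If $\mathcal K_{n+1}=\{0\}$, then $\mathcal G_n\subset\mathcal G_{n+1}$ are graphs of linear maps with the same domain. They coincide, the recursion is stationary, and $\mathcal K=\{0\}$.

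(iii) Choose $j$ with $\mathcal K_j=\{0\}\neq\mathcal K_{j+1}$, and $0\ne p\in\mathcal K_{j+1}$. Since $\mathcal G_j$ is a graph, $\dim\mathcal Y_j\le\rank E$. By \eqref{rec}, all proper left quotients of $p$ lie in $\mathcal Y_j$. Any nonzero entry of $p$ will do.
\end{proof}

\subsection{The number of derivatives}
\begin{theorem}\label{th:order}
If \eqref{SDE} is solvable on $\mathcal I^\infty$, then it is solvable on $\mathcal I^j$ for some finite $j$. The least such $j$, denoted by $\nu$, satisfies
\begin{equation}\label{nu}
\nu\le\min\Big\{q,\ n-q,\ \Big\lfloor\frac{n-1}2\Big\rfloor\Big\}.
\end{equation}
For all $n\ge1$ and $0\le q\le n$, equality holds for a system that is well-posed on $\mathcal I^\infty$.
\end{theorem}
\begin{proof}
Here $\mathcal K=\{0\}$, so $\mathcal G$ is the graph of $\xi\mapsto\xi\Pi$ on $\mathcal Z$. Hence $y:=\dim\mathcal Y\le\rank E\le q$. By \eqref{rec},
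\begin{equation}\label{range}
\mathcal Z\Pi+\R^{1\times r}=\R^{1\times r}\oplus\partial_0\mathcal Y\oplus\partial_1\mathcal Y .
\end{equation}
Put $\nu'=0$ if $y=0$, and $\nu'=1+\max_{p\in\mathcal Y}\deg p$ otherwise. We first show that $\nu=\nu'$.

The entries of $\Pi$ have degree at most $\nu'$. Those of $E\Pi$ are zero or have degree below $\nu'$. So the construction \eqref{normal} works for every $u\in\mathcal I^{\nu'}$.

If $\nu'\ge1$, take $(\eta E,p)\in\mathcal G$ with $\deg p=\nu'-1$. Let $w$ be a word of that length occurring in the $i$th entry of $p$. Take $u_i=I_w\mathbf 1_{[T/2,T]}$ and all other components zero. Then $u\in\mathcal I^{\nu'-1}$, and $pu$ is a nonzero multiple of $\mathbf 1_{[T/2,T]}$ plus a continuous process. By Lemma \ref{le:nec}, a solution would give $pu=\eta Ex\in\mathcal I^1$, which is impossible. Thus $\nu=\nu'$.

For \eqref{nu} we may assume $y\ge1$. Being closed under left quotients, $\mathcal Y$ contains elements of each degree $0,\dots,\nu-1$. So $\nu\le y\le q$. By \eqref{range}, $\mathcal Z\Pi$ has dimension $2y$ modulo constants. It also contains a nonzero constant, because it contains $\mathcal Y$. Hence $2y+1\le n$.

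Finally, fix $\lambda\in\R$. For $\eta\in\mathcal H$, the identity $\eta R_0=0$ reads
$$\eta(A-\lambda E)\Pi=(\partial_0-\lambda)\eta E\Pi-\eta B .$$
Modulo constants, the right side lies in a space of dimension at most $y$. Comparing with \eqref{range}, the subspace $\mathcal H(A-\lambda E)$ has codimension at least $y$ in $\mathcal Z$. By \eqref{inv},
$$\rank(A-\lambda E)\le(\dim\mathcal Z-y)+(n-\dim\mathcal H)\le n-y .$$
This proves \eqref{nu}. The equality cases are given in Example \ref{ex:sharp}.
\end{proof}

\begin{remark}
For a regular pencil, \eqref{nu} gives $\nu=0$. The same holds if $C=cA$ with $c\in\R$: for $p\in\mathcal Y$, the recursion puts $(\partial_1-c\partial_0)p$ plus a constant in $\mathcal K=\{0\}$, so $p=0$. When $\nu=0$ we have $E\Pi=0$, and \eqref{normal} gives a solution for every square-integrable control and every initial value in $E\mathcal V$. Thus in all three cases of \cite{LNW}, restricting to smooth It\^o controls does not enlarge the class of solvable systems.
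\end{remark}

\subsection{The case of Brownian test controls}
\begin{proposition}\label{pr:brown}
Suppose that the pencil is regular or $n\le5$. If \eqref{SDE} has a solution for every control that is polynomial in $(t,W(t))$, then it is solvable on $\mathcal I^\infty$.
\end{proposition}
\begin{proof}
By linearity we may take $r=1$. Let $\bar p\in\R[s_0,s_1]$ be the commutative image of $p\in\mathcal R$. On the given controls, $\partial_0$ and $\partial_1$ act as the commuting, algebraically independent operators $\partial_t+\frac12\partial_w^2$ and $\partial_w$. Hence $\bar p=0$ for all $p\in\mathcal K$. So $\tau(\xi)=\bar p$, for $(\xi,p)\in\mathcal G$, defines a linear map on $\mathcal Z$.

Suppose $\mathcal K\ne\{0\}$. Since $\mathcal K\subset\mathcal Y$ and $\mathcal Y$ is closed under left quotients, $1\in\mathcal Y$. By \eqref{rec},
$$\bar{\mathcal Y}\subset\tau(\mathcal Z)=\R+s_0\bar{\mathcal Y}+s_1\bar{\mathcal Y}.$$
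Take a nonzero $f\in\mathcal Y$ of least degree with $\bar f=0$, and write $f=\partial_0f_0+\partial_1f_1$. Then $s_0\bar f_0+s_1\bar f_1=0$, so $\bar f_0=s_1g$ and $\bar f_1=-s_0g$. By minimality, $g\ne0$. Thus $\tau(\mathcal Z)$ contains the independent polynomials $1,s_0,s_1,s_0^2g,s_0s_1g,s_1^2g$, and $n\ge6$.

If some $A-\lambda E$ were invertible, \eqref{inv} would give $\mathcal H(A-\lambda E)=\mathcal Z$. Then $s_1\bar{\mathcal Y}\subset\tau(\mathcal Z)\subset\R+(s_0-\lambda)\bar{\mathcal Y}$. Comparing degrees in $s_1$ rules this out, since $\bar{\mathcal Y}$ is nonzero and finite-dimensional. So the pencil is not regular either.
\end{proof}

\section{A lower bound for Markovian test controls}
We first show that every nonconstant polynomial is the compatibility condition of a system of comparable size.

\begin{lemma}\label{le:real}
Let $f\in\mathcal R$ be nonconstant. There is a single-input system of order $2(\rho(f)-1)$ with at most one solution for each control, such that $u\in\mathcal I^\infty$ has a solution if and only if $fu=0$.
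\end{lemma}
\begin{proof}
Let $\mathcal Q$ be the span of the proper left quotients of $f$. Its dimension is $m=\rho(f)-1\geq1$. The space $\mathcal X=\R\oplus\partial_0\mathcal Q\oplus\partial_1\mathcal Q$ has dimension $2m+1$ and contains $\mathcal Q$ and $f$. As state space take the linear functionals $p\mapsto x[p]$ on $\mathcal X$ with $x[f]=0$. It has dimension $2m$. Impose
$$0=(x[1]-u)dt,\qquad dx[p]=x[\partial_0p]dt+x[\partial_1p]dW\quad(p\text{ in a basis of }\mathcal Q),$$
and add $m-1$ zero rows. The leading matrix has rank $m$.

For smooth $u$, induction on the degree forces $x[p]=pu$ for all $p\in\mathcal X$. This formula defines a solution exactly when $fu=0$. The case $u=0$ gives uniqueness.
\end{proof}

Let $S_N(y_1,\dots,y_N)=\sum_{\pi}\operatorname{sgn}(\pi)\,y_{\pi(1)}\cdots y_{\pi(N)}$, summed over all permutations. We include the short proof of the following known fact.

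\begin{lemma}\label{le:standard}
If $N=k^2+2k$, then $S_N(Y_1,\dots,Y_N)=0$ for all smooth vector fields $Y_i$ on $\R^k$.
\end{lemma}
\begin{proof}
It suffices to evaluate $S_N(Y_1,\dots,Y_N)\phi$ at the origin. By Taylor expansion, multilinearity and skew-symmetry, we may assume that the $Y_i=z^{\alpha_i}\partial/\partial z_{l_i}$ are distinct and that $\phi$ is a nonconstant monomial. At most $k$ of the fields have $|\alpha_i|=0$, and at most $k^2$ have $|\alpha_i|=1$. So at least $k$ have $|\alpha_i|\ge2$. The result is homogeneous of degree $\deg\phi+\sum_i(|\alpha_i|-1)\ge1$, and vanishes at the origin.
\end{proof}

\begin{theorem}\label{th:lower}
Let $k\ge1$ and $N=k^2+2k$. There is a single-input system of order at most $N(N+2)2^N$ that is well-posed on $\mathcal M_k$ and not solvable on $\mathcal M_{k+1}$.
\end{theorem}
\begin{proof}
Write $\ad_ba=ba-ab$, and put
$$\theta_j=\ad_{\partial_1}^j\partial_0=\sum_{i=0}^j(-1)^{j-i}\binom ji\partial_1^i\partial_0\partial_1^{j-i},\qquad f=S_N(\theta_1,\dots,\theta_N).$$
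The word $\partial_1^N\partial_0\partial_1^{N-1}\partial_0\cdots\partial_1\partial_0$ arises only from $\theta_N\theta_{N-1}\cdots\theta_1$, so $f\ne0$. By \eqref{ito}, for $j\ge1$ the polynomial $\theta_j$ acts on functions of a diffusion as the vector field $\ad_{X_1}^jX_0$. By Lemma \ref{le:standard}, $f$ annihilates $\mathcal M_k$.

Next we bound $\rho(f)$. For $J\subset\{1,\dots,N\}$ let $f_J$ be the alternating sum of products of the $\theta_j$, $j\in J$, with $f_\emptyset=1$. For nonempty $J$ we have $f_J=\sum_{j\in J}\pm\theta_jf_{J\setminus\{j\}}$. Let $\mathcal Q_j$ be the span of the proper left quotients of $\theta_j$. It is spanned by the quotients by $\partial_1,\dots,\partial_1^j$ together with $1,\partial_1,\dots,\partial_1^j$, so $\dim\mathcal Q_j\le2j+1$. The space $\sum_j\sum_{J\not\ni j}\mathcal Q_jf_J$ contains the one-letter quotients of every $f_J$. It is therefore closed under left quotients, and
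$$\rho(f)-1\le2^{N-1}\sum_{j=1}^N(2j+1)=N(N+2)2^{N-1}.$$

Among the nonzero right quotients of $f$ that annihilate $\mathcal M_k$, including $f$ itself, choose $g$ of least degree. It annihilates constants, so $g=g_0\partial_0+g_1\partial_1$ with some $g_i\ne0$. By minimality, $g_iv\ne0$ for some $v\in\mathcal M_k$. Adjoining $u=I_iv$ to the diffusion that generates $v$ shows $u\in\mathcal M_{k+1}$, and $gu=g_iv\ne0$. By Lemma \ref{le:rank}(i), $\rho(g)\le\rho(f)$. Now apply Lemma \ref{le:real} to $g$.
\end{proof}

\section{An upper bound for Markovian test controls}
Call a vector field on $\R^k$ \emph{triangular} if it has the form $\sum_ic_i(z_1,\dots,z_{i-1})\,\partial/\partial z_i$ with polynomials $c_i$. For a nonzero polynomial $f$ over $\mathcal A$, let $\mu(f)$ be the least $k$ for which there are triangular fields $X=(X_a)_{a\in\mathcal A}$ on $\R^k$ with $f(X)\ne0$ as an operator. Nonzero constants have $\mu=0$.

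We alternate two steps. The first reduces the alphabet at no cost in dimension, so that some letter becomes frequent. The second removes that letter at the cost of one dimension. Neither step increases the Hankel rank, and this is what allows us to iterate.

\begin{lemma}\label{le:few}
Let $L,j\ge0$ be integers. Let $f$ be a nonzero $\delta$-linear form on a finite-dimensional real space, with $1\le\delta\le2^j$ and all cut ranks at most $2^L$. Then $f$ has a nonzero restriction to a subspace of dimension at most $1+jL$.
\end{lemma}
\begin{proof}
The case $\delta=1$ is clear. Use induction on $j$. Write $\delta=\delta_1+\delta_2$ with $1\le\delta_i\le2^{j-1}$, and put $h=1+(j-1)L$. Call a pair of lists of $h$ vectors \emph{good} if $f$ takes a nonzero value with its first $\delta_1$ arguments in the span of the first list and its other arguments in the span of the second.

Good pairs exist. Fix the last $\delta_2$ arguments so that the remaining form is nonzero. Its cut ranks are at most $2^L$, so by induction we can choose the first $\delta_1$ arguments in the span of $h$ vectors with a nonzero value. Fix these, and apply induction to the last $\delta_2$ arguments.

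Let $t\in\{0,\dots,h\}$ be least such that there is a good pair of the form
$$(\mathbf c,v_1,\dots,v_t),\qquad(\mathbf c,v_{t+1},\dots,v_{2t}),$$
where $\mathbf c$ is a common list of $h-t$ vectors. Goodness is a nonempty Zariski open condition on $(\mathbf c,v_1,\dots,v_{2t})$. So is each condition obtained from it by permuting the $v_i$. We may therefore choose the vectors so that $(\mathbf c,v_J),(\mathbf c,v_{J^c})$ is good for every $t$-element set $J\subset\{1,\dots,2t\}$. Let $\mathbf x_J$ and $\mathbf y_J$ be the two groups of arguments witnessing this.

If $J\ne J'$, then $J$ meets $(J')^c$. The lists $(\mathbf c,v_J)$ and $(\mathbf c,v_{(J')^c})$ then share more than $h-t$ entries, so by minimality they are not a good pair. Hence the matrix $\big(f(\mathbf x_J,\mathbf y_{J'})\big)$ is diagonal with nonzero diagonal, and
$$2^t\le\binom{2t}t\le2^L .$$
All the chosen vectors together span a space of dimension at most $h+t\le1+jL$.
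\end{proof}

\begin{lemma}\label{le:elim}
Let $f\ne0$ be homogeneous, and suppose that each of its words has exactly $m$ positions holding letters other than $b$. Then there is a homogeneous $F\ne0$ of degree $m$, over a finite alphabet, with
$$\rho(F)\le\rho(f),\qquad\mu(f)\le\mu(F)+1 .$$
\end{lemma}
\begin{proof}
\emph{Construction.} For letters $a_1,\dots,a_m\ne b$ and commuting variables $\beta_0,\dots,\beta_m$, put
$$g(a_1,\dots,a_m;\beta)=\sum_{l_0,\dots,l_m}f_{b^{l_0}a_1b^{l_1}\cdots a_mb^{l_m}}\ \beta_0^{l_0}\cdots\beta_m^{l_m}.$$
This encoding is linear and injective. Replacing $b$ by $b+s$ corresponds to adding $s$ to every $\beta_i$. Let $s^Mf^*$, with $f^*\ne0$, be the highest term in $s$ after this replacement. Then $f^*$ is encoded by
$$g^*(\,\cdot\,;\beta)=\lim_{s\to\infty}s^{-M}g(\,\cdot\,;\beta_0+s,\dots,\beta_m+s).$$
This limit is unchanged by a common translation of the $\beta_i$. It is therefore a polynomial $G(a_1,\dots,a_m;\alpha)$ in the differences $\alpha_i=\beta_{i-1}-\beta_i$.

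Introduce letters $a^{(l)}$ for $a\ne b$ and $0\le l\le\deg f$. Define $F$ by letting the coefficient of $a_1^{(l_1)}\cdots a_m^{(l_m)}$ be the coefficient of $\alpha_1^{l_1}\cdots\alpha_m^{l_m}$ in $G(a_1,\dots,a_m;\alpha)$. Multiplication by $\alpha_i$ encodes the replacement of $a_i$ by $\ad_ba_i$. Hence
\begin{equation}\label{lazard}
f^*\ \text{ is obtained from $F$ by substituting }\ a^{(l)}=\ad_b^la .
\end{equation}

\emph{Rank.} Let $r_i$ be the dimension of the span of the $v^{-1}f$, where $v$ has exactly $i$ positions holding letters other than $b$. These spans have different degrees in those letters, so $\sum_{i=0}^mr_i=\rho(f)$. Cut each word just after $a_i$, or at its start if $i=0$. This shows that $g$ has rank at most $r_i$ between the groups
$$(a_1,\dots,a_i,\beta_0,\dots,\beta_{i-1})\quad\text{and}\quad(a_{i+1},\dots,a_m,\beta_i,\dots,\beta_m).$$
Translation by a fixed $s$ acts within each group, so the limit $g^*$ obeys the same bound.

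By translation invariance we may compute $G$ with $\beta_i=0$. Then $\beta_0,\dots,\beta_{i-1}$ depend only on $\alpha_1,\dots,\alpha_i$, and $\beta_i,\dots,\beta_m$ only on $\alpha_{i+1},\dots,\alpha_m$. So $G$ has rank at most $r_i$ between the variables with index at most $i$ and the rest. Since monomials are linearly independent, this is the $i$th cut rank of $F$. Summing gives $\rho(F)\le\rho(f)$.

\emph{Dimension.} Let $Y_{a,l}$ be triangular fields on $\R^k$, and $\psi$ a smooth function, with $F(Y)\psi\ne0$. Add a new first coordinate $z$, and define the triangular fields
$$X_b=\frac{\partial}{\partial z},\qquad X_a=\sum_l\frac{z^l}{l!}Y_{a,l}\quad(a\ne b).$$
The field $\ad_{X_b}^lX_a$ does not differentiate in $z$, and equals $Y_{a,l}$ at $z=0$. By \eqref{lazard}, $f^*(X)\psi$ equals $F(Y)\psi$ at $z=0$, so it is nonzero. Conjugation by $e^{sz}$ adds $s$ to $X_b$ and fixes the other fields. Thus $f^*(X)\psi$ is the coefficient of $s^M$ in $e^{-sz}f(X)(e^{sz}\psi)$, and $f(X)\ne0$.
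\end{proof}

\begin{theorem}\label{th:fields}
Let $L\ge1$ be an integer. Every nonzero homogeneous polynomial $f$ with $\rho(f)\le2^L$ satisfies $\mu(f)\le L^3$.
\end{theorem}
\begin{proof}
Let $\delta=\deg f<2^L$ and $h=1+L^2$, and suppose $\delta\geq1$. By Lemma \ref{le:few}, a linear substitution turns $f$ into a nonzero $f_1$ in at most $h$ letters. Triangular fields form a linear space, so $\mu(f)\le\mu(f_1)$.

Some letter $b$ occurs at least $\delta/h$ times in some word of $f_1$. Let $f_2$ be the part of $f_1$ of lowest degree $m$ in the other letters, so that $m\le\delta(1-1/h)$. If $f_2(X)\ne0$, multiplying the fields other than $X_b$ by a small nonzero number makes $f_1$ nonzero too. So $\mu(f_1)\le\mu(f_2)$.

By Lemmas \ref{le:rank} and \ref{le:elim}, we obtain a homogeneous $F\ne0$ with
$$\rho(F)\le2^L,\qquad\deg F\le\delta(1-1/h),\qquad\mu(f)\le\mu(F)+1 .$$
Repeat until the degree is zero. For $L=1$ one step suffices. For $L\ge2$ we have $L^3/h\ge4L/5>L\ln2$, so $\delta(1-1/h)^{L^3}<1$ and at most $L^3$ steps are needed.
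\end{proof}

\begin{theorem}\label{th:main}
Let $n\ge2$ and $k=\lceil\log_2n\rceil^3$. If a system of order $n$ is not solvable on $\mathcal I^\infty$, then it has no solution for some $u\in\mathcal M_k$ for which $b,\sigma,\phi$ are polynomials. Consequently, as $n\to\infty$,
\begin{equation}\label{kappa}
(1-o(1))\sqrt{\log_2n}\ \le\ \kappa(n)\ \le\ \lceil\log_2n\rceil^3 .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{th:comp}, some $p\in\mathcal K$ has an entry $f\ne0$, say the $i$th, with $\rho(f)\le n$. Let $\hat f$ be the homogeneous part of $f$ of lowest degree $\delta$. By Lemma \ref{le:rank}(iii) and Theorem \ref{th:fields}, there are triangular fields $X_0,X_1$ on $\R^k$ with $\hat f(X_0,X_1)\ne0$. Choose a polynomial $\phi$ and a point $z_0$ with $(\hat f(X_0,X_1)\phi)(z_0)\ne0$.

Let $Z$ solve the Stratonovich equation
$$dZ=\varepsilon X_0(Z)dt+\varepsilon X_1(Z)\circ dW,\qquad Z(0)=z_0 .$$
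Its It\^o coefficients are again triangular. So $Z$ is obtained by successive integrations and has bounded moments of all orders on $[0,T]$. Hence $v=\phi(Z)\in\mathcal M_k$. By \eqref{ito},
$$(fv)(0)=\Big(f\big(\varepsilon X_0+\tfrac12\varepsilon^2X_1^2,\ \varepsilon X_1\big)\phi\Big)(z_0)=\varepsilon^\delta\big(\hat f(X_0,X_1)\phi\big)(z_0)+O(\varepsilon^{\delta+1}).$$
For small $\varepsilon>0$ the continuous process $fv$ is therefore nonzero. The control with $i$th component $v$ and all others zero has $pu\ne0$, so it has no solution. This proves the upper bound.

For the lower bound, enlarge the systems of Theorem \ref{th:lower} to order $n$ by equations $0=x_jdt$ in new unknowns. This gives $\kappa(n)>\ell$ whenever $N(N+2)2^N\le n$ with $N=\ell^2+2\ell$. The largest such $\ell$ is $(1-o(1))\sqrt{\log_2n}$.
\end{proof}

\begin{remark}
The controls $I_w1$ give the elementary bound $\kappa(n)\le n-1$, by \eqref{faithful} and Theorem \ref{th:comp}(iii). This is better than \eqref{kappa} for small $n$. Read in the other direction, our bounds say that the least order of a system solvable on $\mathcal M_k$ but not on $\mathcal I^\infty$ lies between $2^{k^{1/3}-1}$ and $2^{(1+o(1))k^2}$.
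\end{remark}

\section{Examples}
\begin{example}\label{ex:sharp}
We show that \eqref{nu} is attained. Let $\ell$ be its right side. If $\ell=0$, take $q$ equations $0=x_idt$ and $n-q$ equations $0=x_idW$. If $\ell\ge1$, consider
$$dy_i=y_{i+1}dt+z_idW,\qquad 0\le i<\ell,$$
in $2\ell+1$ unknowns, together with $\ell$ zero rows and one of the constraints
$$0=(y_0-u)dt,\qquad\qquad 0=(y_0-u)dW .$$
The rank and corank of the pencil are $(\ell+1,\ell)$ for the first constraint and $(\ell,\ell+1)$ for the second. In both cases $u\in\mathcal I^\ell$ has the unique solution $y_i=\partial_0^iu$, $z_i=\partial_1\partial_0^iu$. The control $I_0^{\ell-1}\mathbf 1_{[T/2,T]}\in\mathcal I^{\ell-1}$ has none. Hence $\nu=\ell$.

Both $q$ and $n-q$ are at least $\ell$, and one of them is at least $\ell+1$. A new unknown $x$ with $0=x\,dt$ raises the rank by one. A new unknown with $0=x\,dW$ raises the corank by one. Neither changes $\nu$ or uniqueness, so we can reach the prescribed $n$ and $q$.
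\end{example}

\begin{example}
The form of the test diffusion matters as well as its dimension. Applied to $\theta_2=\partial_1^2\partial_0-2\partial_1\partial_0\partial_1+\partial_0\partial_1^2$, Lemma \ref{le:real} gives a system of order ten with nonzero rows
\begin{equation*}
\left\{\begin{aligned}
0&=(x_1-u)dt, & dx_1&=x_2dt+x_3dW,\\
dx_2&=x_4dt+x_5dW, & dx_3&=x_6dt+x_7dW,\\
dx_7&=x_8dt+x_9dW,\qquad & d(x_5-2x_6)&=x_{10}dt-x_8dW.
\end{aligned}\right.
\end{equation*}
If $b$ is affine and $\sigma$ is constant in \eqref{diff}, then $\ad_{X_1}^2X_0=0$. So this system is uniquely solvable for all smooth controls generated by Ornstein--Uhlenbeck processes, of any dimension. For $u=\int_0^tW(s)^2ds\in\mathcal M_2$ we have $\theta_2u=2$, and there is no solution.
\end{example}

\section{Conclusions}
For square constant-coefficient systems driven by one Brownian motion, differentiability of the control relaxes the solvability conditions only for nonregular pencils, and \eqref{nu} gives the exact worst-case number of derivatives. Testing with polynomials in $(t,W(t))$ decides solvability for smooth controls when the pencil is regular or $n\le5$, and can fail from $n=6$ on. In general the dimension of the test diffusion must grow with $n$, but only polylogarithmically. We have not closed the gap between the exponents $1/2$ and $3$ in \eqref{kappa}.

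\end{document}
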